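# Failure probabilities of the Adaptive Multiple Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Adaptive Multiple Importance Sampling (AMIS) of Marin, Pudlo and Sedki is consistent when the number $T$ of iterations grows and the sample sizes form a fixed sequence. We ask how probable a given error is in this regime. The answer is governed by the number of iterations, and hardly at all by the number of particles. For Gaussian location proposals the probability is $\exp\{-\frac32T\log\log T+O(T)\}$ in every dimension, and for the learnt parameter we also identify the term of order $T$. For Student proposals we find the exact constant at the speed $T\log T$. The analysis also ranks three recycling schemes. The modified AMIS attains the oracle mean squared error, that of the naive recycling tends to infinity, and that of the unnormalised original AMIS, started far from the target, decays at no polynomial rate.

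## 1 Introduction

Importance sampling estimates an integral $\Pi(\psi)=\int\psi(x)\pi(x)\,dx$ by drawing particles from a proposal density $q$ and weighting them with $\pi/q$. When $\pi\psi/q$ is bounded, the method is very reliable: with $\Omega$ particles, an error larger than a fixed $\varepsilon$ has probability at most $2e^{-c\Omega}$. A good proposal is seldom known in advance, so adaptive schemes look for one in a family $Q(\theta)$. Iteration $t$ draws $N_t$ particles from $Q(\widehat\theta_t)$ and then computes a new estimate $\widehat\theta_{t+1}$ of the ideal parameter $\theta^*$. After $T$ iterations, $\Omega_T=N_1+\dots+N_T$ particles are available.

The AMIS of Cornuet et al. (2012) reweights all past particles with the mixture of all past proposals, an idea due to Veach and Guibas (1995) and developed by Owen and Zhou (2000). It uses these weights both for learning and in its output. Marin, Pudlo and Sedki (2012) proposed to learn from the last sample alone and to recycle only once, at the end. They proved that this modified AMIS converges almost surely when $(N_t)$ is fixed, $\sum_t1/N_t<\infty$ and $T\to\infty$. In their experiment it also did better than the original AMIS and than a naive merging of the samples. They suggested that the original learning process accumulates a bias.

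Later results on adaptive importance sampling describe typical runs, or keep the proposals under control. Delyon and Portier (2018) prove a central limit theorem with the oracle variance for the naive merging. Thijssen and Kappen (2018) prove its consistency under a moment bound that is uniform over the proposals, and discuss a prescribed sequence of Gaussian means escaping to infinity. Akyildiz and Míguez (2021) bound mean squared errors when the parameter is projected on a compact set. The concentration arguments of Delyon and Portier (2021) and Korba and Portier (2022) use a defensive component. For a fixed proposal, large deviations are treated by Hult and Nyquist (2016).

This paper asks *how often the modified AMIS is wrong*. Two features of the work of Marin et al. (2012) lead to the question. As they point out, their update forces the parameter space to be unbounded. And in their regime the first samples keep a fixed size, so that an early accident, which throws the parameter far away, has a probability independent of $T$. What matters is then the probability of never coming back.

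We show that this probability is far larger than $e^{-c\Omega_T}$. With Gaussian proposals, the learning process can stay near the sphere of radius $R_t=\sqrt{2\log N_t}$, where one particle per iteration is enough to sustain it. Each iteration spent there costs only a factor $\Pi(\|\cdot\|)/R_t^3$, and we prove that no cheaper way of failing exists. Early accidents are much more damaging to the two other schemes. This gives, to our knowledge, the first theorem that separates the three algorithms compared by Marin et al. (2012).

The core of the proof is a local estimate of one transition from that sphere (Proposition 9). It follows the single big jump principle for heavy-tailed sums (see Denisov et al., 2008), although here the weights are bounded for each $\theta$. We iterate it with test functions, as is usual for the survival of killed Markov chains. The final recycling is handled by the inequality of Freedman (1975) and by the small metric entropy of Gaussian mixtures (see Ghosal and van der Vaart, 2001).

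Section 2 recalls the schemes and Section 3 states the results. Sections 4 and 5 contain the proofs for the learning process and for the final recycling. Section 6 proves the comparison of the schemes.

## 2 Three recycling schemes

The particles and the parameter lie in $\mathbb R^d$. Except in Theorem 3 and Proposition 5, the proposal density is $q(x,\theta)=\varphi(x-\theta)$, where $\varphi$ is the standard Gaussian density. The ideal parameter is the mean $\theta^*=\Pi(h)$, with $h(x)=x$. Learning from the last sample means setting
$$\widehat\theta_{t+1}=\frac1{N_t}\sum_{i=1}^{N_t}\frac{\pi(X_i^t)}{q(X_i^t,\widehat\theta_t)}\,h(X_i^t).\tag{1}$$
The recycled estimator after $t$ iterations is
$$\widehat\Pi^{\rm AMIS}_t(\psi)=\sum_{k=1}^t\sum_{i=1}^{N_k}\frac{\pi(X_i^k)\psi(X_i^k)}{G_t(X_i^k)},\qquad G_t(x)=\sum_{k=1}^tN_k\,q(x,\widehat\theta_k).\tag{2}$$

**Algorithm 1.** Fix $\widehat\theta_1$. For $t=1,\dots,T$, draw $X^t_1,\dots,X^t_{N_t}$ independently from $Q(\widehat\theta_t)$ and compute $\widehat\theta_{t+1}$. Then return the output.

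| Scheme | $\widehat\theta_{t+1}$ | Output |
|---|---|---|
| (a) naive recycling | given by (1) | $\Omega_T^{-1}\sum_{t,i}\pi(X_i^t)\psi(X_i^t)/q(X_i^t,\widehat\theta_t)$ |
| (b) original AMIS | $\widehat\Pi_t^{\rm AMIS}(h)$ | $\widehat\Pi_T^{\rm AMIS}(\psi)$ |
| (c) modified AMIS | given by (1) | $\widehat\Pi_T^{\rm AMIS}(\psi)$ |

We write $\Delta_T^{\rm a},\Delta_T^{\rm b},\Delta_T^{\rm c}$ for the three outputs minus $\Pi(\psi)$. As in Marin et al. (2012), the weights are not self-normalised. The update in (b) is the one that Cornuet et al. (2012, Section 5) use to discuss convergence, while their implementations normalise the weights. Normalised weights are considered in Proposition 5.

## 3 Results on the failure probabilities

### 3.1 Assumptions on the target and the sample sizes

The following conditions are in force throughout. The letters $c$ and $C$ denote positive constants, independent of $t$ and $T$, which may change from line to line.

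**(A1)** The density $\pi$ is $C^1$ and $\pi(x)+\|\nabla\pi(x)\|\le Ce^{-\kappa\|x\|^2}$ for some $\kappa>1/2$. The function $\psi$ is measurable, grows at most polynomially, and $\Pi(|\psi|)>0$.

**(A2)** $N_t\ge2$ and $N_t\sim Nt^\beta$ for some $N>0$ and $\beta\ge1$.

**(A3)** No deterministic ball contains almost surely the whole sequence defined by (1).

Set $f=\pi\psi$, $g=\pi h$ and $\lambda=\int\|g\|=\int\|x\|\pi(x)\,dx$. After decreasing $\kappa$ slightly, $|f|+\|g\|+\|Dg\|\le Ce^{-\kappa\|x\|^2}$, and therefore
$$\frac{|f(x)|+\|g(x)\|}{q(x,\theta)}\le C\,e^{C\|\theta\|^2-c\|x\|^2}.\tag{3}$$
So (A1) describes a favourable case, in which every fixed proposal has an exponentially small failure probability. In (A2), $\beta>1$ is the case $\sum_t1/N_t<\infty$, and $\beta=1$ is the case of the experiment of Marin et al. (2012).

Condition (A3) holds for every target when $\|\widehat\theta_1\|$ is large. For the target $\mathcal N(0,\tau^2I)$ with $\tau<1$, it holds for every $\widehat\theta_1$, including $\widehat\theta_1=\theta^*$. Both facts are checked after Lemma 7. If (A3) fails, then (3) and Lemma 12 give $\mathbb P(|\Delta^{\rm c}_T|>\varepsilon)\le Ce^{-c\Omega_T}$.

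### 3.2 Failure of the learning process

**Theorem 1.** *If $\beta>1$, the sequence defined by (1) satisfies, for every $\varepsilon>0$,*
$$\mathbb P\big(\|\widehat\theta_T-\theta^*\|>\varepsilon\big)=e^{o(T)}\,\mathcal P_T,\qquad\text{where }\ \mathcal P_T=\prod_{t=1}^T\frac{\lambda}{(2\log N_t)^{3/2}}.$$

The target enters only through its first absolute moment, and $\varepsilon$ does not enter at all. Multiplying every sample size by a constant changes $\mathcal P_T$ only by a factor $e^{o(T)}$.

### 3.3 Failure of the final recycling scheme

**Theorem 2.** *For every $\varepsilon>0$,*
$$\log\mathbb P\big(|\Delta_T^{\rm c}|>\varepsilon\big)=-\tfrac32\,T\log\log T+O(T).$$

Heavier tails improve the speed, but it stays far below $\Omega_T\asymp T^{1+\beta}$.

**Theorem 3.** *Let the proposals be the Student densities $q(x,\theta)\propto(1+\|x-\theta\|^2/\nu)^{-(\nu+d)/2}$, with $\nu>0$. Assume (A1)–(A3) and that $\pi$ has compact support. Then, for every $\varepsilon>0$,*
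$$\log\mathbb P\big(|\Delta_T^{\rm c}|>\varepsilon\big)\sim-\frac{\beta}{\nu+d-1}\,T\log T.$$

### 3.4 Comparison of the three schemes

Let $\sigma^2=\int f^2/q(\cdot,\theta^*)-\Pi(\psi)^2$. An oracle that draws all its particles from $Q(\theta^*)$ has mean squared error $\sigma^2/\Omega_T$.

**Theorem 4.** *Let $\varepsilon>0$.*

*(a) The naive recycling satisfies $\mathbb P(|\Delta_T^{\rm a}|>\varepsilon)=\Omega_T^{-1+o(1)}$, and $\mathbb E|\Delta_T^{\rm a}|^p\to\infty$ for every $p>1$.*

*(b) There is a radius $r_0$, independent of $T$, such that if $\|\widehat\theta_1\|\ge r_0$ then, for large $T$,*
$$\mathbb P(|\Delta_T^{\rm b}|>\varepsilon)\ge\exp\big(-C\sqrt{\log T}\,\log\log T\big)=\Omega_T^{-o(1)}.$$

*(c) The modified AMIS satisfies $\Omega_T\,\mathbb E(\Delta_T^{\rm c})^2\to\sigma^2$.*

Thus, from a poor starting point, only the modified AMIS has a mean squared error of order $1/\Omega_T$. A central limit theorem cannot detect the difference between (a) and (c), since both have the oracle's Gaussian limit (Paragraph 6.1).

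Finally, normalising the weights and learning the covariance does not restore exponential concentration.

**Proposition 5.** *Consider a scheme with proposals $\mathcal N(\mu_t,\Sigma_t)$, the first of which is fixed and nondegenerate. Suppose that, for $t\ge2$, $\mu_t$ and $\Sigma_t$ are the mean and covariance of a probability measure carried by the past particles, and that the output is a convex combination of the $\psi(X_i^t)$. If $\psi$ is continuous at a point $z$ where $|\psi(z)-\Pi(\psi)|>\varepsilon$, then the error exceeds $\varepsilon$ with probability at least $\exp\{-\frac12dN_1T\log\log T-CT\}$ for large $T$.*

## 4 Proofs for the learning process

In this section $\widehat\theta_t$ follows (1), so it is a Markov chain. When $t$ is fixed, $\mathbb P_\theta$ and $\mathbb E_\theta$ are conditional on $\widehat\theta_t=\theta$, and we put
$$n(x)=N_t\,q(x,\theta),\qquad Y(x)=g(x)/n(x).$$
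Then $\widehat\theta_{t+1}=\sum_iY(X_i^t)$ and, for every Borel set $D$,
$$\mathbb E_\theta\sum_i\|Y(X_i^t)\|\mathbf 1\{X_i^t\in D\}=\int_D\|g\|\le\lambda.\tag{4}$$
Let $\mathscr B$ be the closed ball of centre $0$ and radius $3\lambda+1$. It contains the unit ball around $\theta^*$. The Chernoff, Hoeffding and Freedman inequalities are stated in the Appendix.

### 4.1 Technical results on the Markov chain

By (3) and Hoeffding's inequality,
$$\mathbb P_\theta\big(\|\widehat\theta_{t+1}-\theta^*\|>u\big)\le2d\,e^{-cN_tu^2}\qquad(\theta\in\mathscr B,\ u>0).\tag{5}$$

**Lemma 6.** *The event $E_s=\{\|\widehat\theta_t-\theta^*\|\le t^{-1/4}\text{ for all }t>s\}$ has probability at least $1-Ce^{-c\sqrt s}$.*

*Proof.* By (4) and Markov's inequality, $\mathbb P_\theta(\widehat\theta_{t+1}\notin\mathscr B)\le1/3$ for all $\theta$. So the chain avoids $\mathscr B$ during $(s/2,s]$ with probability at most $3^{-\lfloor s/2\rfloor}$. If it visits $\mathscr B$ in this period and $E_s$ fails, then $\widehat\theta_t\in\mathscr B$ and $\|\widehat\theta_{t+1}-\theta^*\|>(t+1)^{-1/4}$ for some $t>s/2$. It remains to sum (5) over these $t$. ∎

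**Lemma 7.** *Let $g(x_1)\ne0$ and $\xi_1=x_1/\|x_1\|$. For all large $t$, the support of the law of $\widehat\theta_t$ contains the segment from $0$ to $c2^t\xi_1$.*

*Proof.* The update is continuous and the proposals are positive. So, if $\theta$ is in the support at time $t$, then $g(x)/q(x,\theta)$ is in the support at time $t+1$ for every $x$: place all the particles near $x$. As $x$ runs from $0$ to $x_1$, these points cover the segment from $0$ to $g(x_1)/q(x_1,\theta)$. Its length is at least $2\|\theta\|$ once $\|\theta\|$ exceeds some $r_1$. By (A3), one of the supports contains such a $\theta$, and we conclude by induction. ∎

This argument also proves (A3) when $\|\widehat\theta_1\|>r_1$. For the target $\mathcal N(0,\tau^2I)$, take $x$ with $\|x\|=\tau$ and $\langle x,\theta\rangle\le0$. Then
$$\|g(x)\|/q(x,\theta)\ge e^{(\tau^2+\|\theta\|^2-1)/2}\ge e^{\tau^2/2}\|\theta\|,$$
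so (A3) holds from every starting point.

We now define the critical shell by
$$R_t=\sqrt{2\log N_t},\qquad L_t=\log R_t,\qquad\mathscr S_t=\big\{\theta:\ \big|\|\theta\|-R_t\big|\le2L_t\big\}.$$
We write $R$ and $L$ for $R_t$ and $L_t$. Away from this shell, on either side, the chain almost always returns to $\mathscr B$ in one step.

**Lemma 8.** *For large $t$ and all $\theta\notin\mathscr S_t$, $\mathbb P_\theta(\widehat\theta_{t+1}\notin\mathscr B)\le R^{-10}$.*

*Proof.* By (4), the particles with $\|x\|>L$ contribute more than $1$ to $\sum_i\|Y(X_i^t)\|$ with probability at most $Ce^{-L^2/2}=o(R^{-10})$. Consider now the ball $\|x\|\le L$. If $\|\theta\|>R+2L$, then $n\le e^{-RL}$ on this ball, which thus receives a particle with probability at most $CL^de^{-RL}$. If $\|\theta\|<R-2L$, then $\|Y\|\le Ce^{-RL/2}$ on it. By the Chernoff bound, its particles then contribute more than $3\lambda$ with probability at most $\exp(-ce^{RL/2})$. ∎

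### 4.2 One transition from the critical shell

Let $\mathbb S$ be the unit sphere. Let $F$ be continuous on $\mathbb S\times\mathbb R$, with $0\le F(\xi,a)\le C(1+|a|)^{-2}$. We define
$$F_t(\theta)=F\big(\theta/\|\theta\|,\|\theta\|-R_t\big)\mathbf 1\{\theta\in\mathscr S_t\},\qquad\bar F(\xi)=\int_{\mathbb R}F(\xi,a)\,da,$$
$$KF(\xi,a)=\int_{\langle x,\xi\rangle=a}\|g(x)\|\,\bar F(x/\|x\|)\,dx .$$
The last integral is over a hyperplane, and is a point evaluation if $d=1$. Its integrand, set to $0$ at the origin, is continuous. Hence $KF$ is continuous and at most $Ce^{-\kappa a^2}$.

**Proposition 9.** *As $t\to\infty$, uniformly over $\theta=(R+a)\xi$ with $\xi\in\mathbb S$ and $|a|\le2L$,*
$$R^3\,\mathbb E_\theta F_{t+1}(\widehat\theta_{t+1})=KF(\xi,a)+o(1)\,(1+|a|)^{-2}.$$

*Proof.* Write $x=y+v\xi$ with $y\perp\xi$. Since $N_t=e^{R^2/2}$,
$$n(x)=\varphi(x-a\xi)\,e^{R(v-a)}.\tag{6}$$
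On the ball $\|x\|\le L$ we have $\partial_v\log n=R+a-v=R(1+o(1))$. So, along any chord of this ball parallel to $\xi$, the function $n$ increases and
$$R\int n\,\mathbf 1\{n\le u\}\,dv\le2u\qquad(u>0).\tag{7}$$

**Reduction to one particle.** Call a particle $x$ *big* if $\|x\|\le L$ and $\|Y(x)\|>R^{3/4}$. This implies $n(x)\le CR^{-3/4}e^{-\kappa\|y\|^2}$. By (7), the expected number of big particles is $O(R^{-7/4})$, and there are two or more with probability $O(R^{-7/2})$.

The sum of $\|Y\|$ over the particles that are not big exceeds $R^{7/8}$ with probability $O(R^{-10})$. Indeed, those outside the ball are treated as in Lemma 8, and the others by the Chernoff bound with $b=R^{3/4}$. Outside these two events, $\widehat\theta_{t+1}\in\mathscr S_{t+1}$ requires exactly one big particle.

Let $\mathcal A$ be the event that none of $X^t_2,\dots,X^t_{N_t}$ is big and that $\sum_{i\ge2}\|Y(X^t_i)\|\le R^{7/8}$. By symmetry and independence,
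$$R^3\,\mathbb E_\theta F_{t+1}(\widehat\theta_{t+1})=\mathbb E_\theta\Big[\mathbf 1_{\mathcal A}\,J\Big(\sum_{i\ge2}Y(X_i^t)\Big)\Big]+O(R^{-1/2}),$$
where, with $m=R^2n$,
$$J(S)=R\int_{\|x\|\le L}m(x)\,F_{t+1}\big(Y(x)+S\big)\,dx.$$
Here we used that $x$ is necessarily big when the integrand is nonzero. We have $\mathbb P_\theta(\mathcal A)\to1$ uniformly and $L^2R^{-1/2}\to0$. It therefore suffices to prove that $(1+|a|)^2|J(S)-KF(\xi,a)|\to0$ uniformly over deterministic vectors $S$ with $\|S\|\le R^{7/8}$.

**Integration along a line.** Put $r=\|Y+S\|-R_{t+1}$. The integrand of $J$ vanishes outside $\mathcal C=\{\|x\|\le L,\ |r|\le2L_{t+1}\}$. On $\mathcal C$ we have $\|Y\|=R(1+o(1))$. Since $\partial_vY=-(R+a-v)Y+\partial_vg/n$, we obtain, uniformly on $\mathcal C$,
$$R\|g\|=m\,(1+o(1)),\qquad\big|R^{-2}\partial_vr+1\big|\le\|Dg\|/m+o(1).\tag{8}$$
In particular $n\le C$ on $\mathcal C$, so (6) gives $R(v-a)\le CL^2\le\sqrt R$ there. By (6) again, the points with $R(v-a)<-\sqrt R$ contribute at most $CR^3e^{-\sqrt R}$ to $J$. Up to this negligible term, $J=\int j(y)\,dy$, where
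$$j(y)=R\int_I m\,F_{t+1}(Y+S)\,dv,\qquad I=\{v:\ |v-a|\le R^{-1/2},\ \|y+v\xi\|\le L\}.$$

On $I$ we have $\|g\|+\|Dg\|\le\Lambda:=Ce^{-\kappa(\|y\|^2+a^2)}$. The set $I^+=\{v\in I:m\ge4\Lambda\}$ is an interval. By (8), $\partial_vr\le-R^2/2$ at every point of $I^+$ where $|r|\le2L_{t+1}$. Hence $r$ takes each value of $[-2L_{t+1},2L_{t+1}]$ at most once on $I^+$. After a change of variable, the contribution of $I^+$ to $j(y)$ is
$$(1+o(1))\int\frac{R^2}{|\partial_vr|}\,\|g\|\,F\Big(\frac{Y+S}{\|Y+S\|},r\Big)\,dr\ \le\ C\sup_I\|g\|,\tag{9}$$
the integral being over the values attained in that range. By (7), the rest of $I$ contributes at most $C\Lambda$.

Thus $j(y)\le C\Lambda$, which disposes of large $|a|$ and large $\|y\|$. It remains to show that, uniformly for bounded $x_0=y+a\xi$,
$$j(y)-\|g(x_0)\|\,\bar F(x_0/\|x_0\|)\to0 .$$
By compactness we may argue along a sequence on which $x_0\to x_\infty$ and $\xi\to\xi_\infty$. Eventually $I=[a-R^{-1/2},a+R^{-1/2}]$, and $g\to g(x_\infty)$ uniformly on $I$.

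**The case $g(x_\infty)\ne0$.** By (8), $m\to\infty$ on $I\cap\mathcal C$. So this set lies in $I^+$ and $R^{-2}\partial_vr\to-1$ on it. At the two ends of $I$, $\|Y\|$ is of order $e^{\sqrt R}$ and $e^{-\sqrt R}$, so $r$ attains all of $[-2L_{t+1},2L_{t+1}]$. On $I\cap\mathcal C$, the direction of $Y+S$ tends to $x_\infty/\|x_\infty\|$. Dominated convergence in (9) gives the required limit.

**The case $g(x_\infty)=0$.** We must show that $j(y)\to0$. The contribution of $I^+$ tends to $0$ by (9). For $\delta>0$, that of $\{m\le\delta\}$ is at most $C\delta$ by (7).

On the remaining set $\{\delta<m<4\Lambda\}$, use the variable $u=R(v-v_1)$, where $v_1\in I$ is the point at which $m=1$. Then $m=e^u(1+o(1))$ and $u$ stays in a bounded interval. The contribution of this set is at most a constant times the Lebesgue measure of the values of $u$ corresponding to $\mathcal C$. As $g$ is $C^1$,
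$$Rg=\zeta+u\,Dg(x_\infty)\xi_\infty+o(1),\qquad\zeta=Rg(y+v_1\xi).$$
Pass to a subsequence on which $\|\zeta\|\to\infty$ or $\zeta\to\zeta_\infty$. In the first case, (8) shows that there is eventually no such $u$. In the second, any $u$ that occurs infinitely often satisfies $\|\zeta_\infty+uDg(x_\infty)\xi_\infty\|^2=e^{2u}$. This equation has finitely many solutions in a bounded interval, so the measure tends to $0$. Letting $\delta\to0$ ends the proof. ∎

### 4.3 Proof of Theorem 1

Let $\rho(\xi,a)=\int_{\langle x,\xi\rangle=a}\|g(x)\|\,dx$. This function is continuous and at most $Ce^{-\kappa a^2}$. By Fubini's theorem $\bar\rho\equiv\lambda$, so $K\rho=\lambda\rho$. This identity is the source of the constant in $\mathcal P_T$.

**Proposition 10.** *For $0<\gamma<1$, the probability that $\widehat\theta_1,\dots,\widehat\theta_T$ visit $\mathscr B$ at most $T^\gamma$ times is at most $e^{o(T)}\mathcal P_T$.*

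*Proof.* Fix $\eta>0$ and take $F=\rho+\eta(1+|a|)^{-2}$, so that $KF=(\lambda+2\eta)\rho$. Let $V_t=F_t$ on $\mathscr S_t$ and $V_t=R_t^{-4}$ elsewhere. For large $t$ we have $R_t^{-4}\le V_t\le C$ and, for all $\theta$,
$$\mathbb E_\theta\big[V_{t+1}(\widehat\theta_{t+1})\mathbf 1\{\widehat\theta_{t+1}\notin\mathscr B\}\big]\le(\lambda+2\eta)R_t^{-3}\,V_t(\theta).\tag{10}$$
Off the shell, this follows from Lemma 8. On the shell, Proposition 9 bounds the left side by $R_t^{-3}\{(\lambda+2\eta)\rho+o(1)(1+|a|)^{-2}\}$, because $R_{t+1}^{-4}=o(R_t^{-3}L_t^{-2})$.

Since $V_{t+1}\le C$, inequality (10) holds without the indicator if its right side is multiplied by $CR_t^7$. Fix a set of $k=\lfloor T^\gamma\rfloor$ times. Iterating these two inequalities, we see that the chain avoids $\mathscr B$ at all other times up to $T$ with probability at most
$$(CR_T^7)^{k+1}\prod_{t\le T}(\lambda+2\eta)R_t^{-3}.$$
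There are at most $T^k=e^{o(T)}$ such sets, and $\eta$ is arbitrary. ∎

**Upper bound.** We may assume $\varepsilon\le1$. Choose $\gamma\in(1/\beta,1)$. If there are more than $T^\gamma$ visits to $\mathscr B$, one of them occurs in $[T^\gamma-1,T-1]$. If moreover $\|\widehat\theta_T-\theta^*\|>\varepsilon$, then $\widehat\theta_t\in\mathscr B$ and $\|\widehat\theta_{t+1}-\theta^*\|>\varepsilon$ for some $t$ in this range. By (5), this has probability at most $CTe^{-cT^{\gamma\beta}}=o(\mathcal P_T)$. Proposition 10 covers the other case.

**Lower bound.** Take $F=(\rho-\eta)_+$ with $\eta$ small. Then
$$\bar F\ge\lambda_\eta:=\lambda-\int\min(\eta,Ce^{-\kappa a^2})\,da,$$
and $\lambda_\eta\to\lambda$ as $\eta\to0$. So $KF\ge\lambda_\eta\rho$. For large $t$, the error term in Proposition 9 is smaller than $\lambda_\eta\eta$, whence
$$\mathbb E_\theta F_{t+1}(\widehat\theta_{t+1})\ge\lambda_\eta R_t^{-3}F_t(\theta)\qquad\text{for all }\theta .$$
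With the notation of Lemma 7, $F(\xi_1,\|x_1\|)>0$ for small $\eta$. That lemma then gives $\mathbb EF_t(\widehat\theta_t)>0$ for every large $t$. Iterating from one such time, and using that $F$ is bounded, we get $\mathbb P(\widehat\theta_T\in\mathscr S_T)\ge c\prod_{t\le T}\lambda_\eta R_t^{-3}$. The distance from $\mathscr S_T$ to $\theta^*$ tends to infinity and $\eta$ is arbitrary, so Theorem 1 is proved. ∎

## 5 Proofs for the final recycling scheme

### 5.1 Technical results on the mixture weights

For a bounded measurable function $w$, set
$$M(w)=\sum_{t=1}^T\sum_{i=1}^{N_t}\Big(w(X_i^t)-\int w(x)q(x,\widehat\theta_t)\,dx\Big).$$
Then $|M(w)|\le2\Omega_T\|w\|_\infty$ and $\Delta^{\rm c}_T=M(f/G_T)$. For deterministic $w$, $M(w)$ is a sum of martingale differences. The next lemma reduces the random function $f/G_T$ to that case.

**Lemma 11.** *There is a deterministic family $\mathcal W_T$ of functions, with $\log|\mathcal W_T|\le C(\log T)^{d+2}$, which always contains some $w$ such that $\|w-f/G_T\|_\infty\le\Omega_T^{-2}$.*

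*Proof.* We have $G_T\ge q(\cdot,\widehat\theta_1)$. By (3), $|f|/G_T\le\Omega_T^{-2}$ outside a ball of radius $\ell=C\sqrt{\log\Omega_T}$, and we take $w=0$ there. Inside the ball $G_T\ge\Omega_T^{-C}$, so it suffices to approximate $G_T$ within $2\Omega_T^{-C_1}$ for a large constant $C_1$.

By Fourier inversion, the directional derivatives of order $k$ of $G_T$ are at most $\Omega_T\sqrt{k!}$ in absolute value, and its Taylor coefficients at $0$ are at most $\Omega_T$. The Taylor polynomial of degree $k-1$ has error at most $\Omega_T\ell^k/\sqrt{k!}$ on the ball. This is below $\Omega_T^{-C_1}$ for some $k$ of order $\log\Omega_T$. Now round the coefficients, of which there are at most $k^d$, to multiples of $\Omega_T^{-C_1}k^{-d}\ell^{-k}$. This leaves at most $\exp(Ck^{d+2})$ polynomials. ∎

**Lemma 12.** *Fix $\varepsilon>0$. For large $T$ and all $b\ge1/\Omega_T$,*
$$\mathbb P\big(|\Delta^{\rm c}_T|>\varepsilon,\ \|f/G_T\|_\infty\le b\big)\le\exp\big\{C(\log T)^{d+2}-c/b\big\}.$$

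*Proof.* On this event, the function $w$ of Lemma 11 satisfies $\|w\|_\infty\le2b$ and $|M(w)|>\varepsilon/2$. The predictable variation of $M(w)$ is at most
$$\int w^2G_T\le2b\int|f|+2\Omega_T^{-3}\le Cb.$$
Apply Freedman's inequality to each $w\in\mathcal W_T$ with $\|w\|_\infty\le2b$, and sum. ∎

### 5.2 Proof of Theorem 2

Note that $\log\mathcal P_T=-\frac32T\log\log T+O(T)$.

**Upper bound.** If the chain visits $\mathscr B$ more than $T^{3/4}$ times, then $G_T\ge cT^{3/2}\inf_{\theta\in\mathscr B}q(\cdot,\theta)$, because $N_t\ge ct$. By (3), $\|f/G_T\|_\infty\le CT^{-3/2}$. Lemma 12 and Proposition 10 now give
$$\mathbb P(|\Delta^{\rm c}_T|>\varepsilon)\le Ce^{-cT^{3/2}}+e^{o(T)}\mathcal P_T.$$

**Keeping a region unexplored.** For the lower bound it is not enough to stay in the shell, since proposals from different directions may together cover the target. We keep the chain in a small part of it.

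Changing the sign of $\psi$ if needed, choose $c_0>0$ such that $\{f>c_0\}$ has positive measure. Let $z\ne0$ be a density point belonging to this set. Then $g(z)\neq0$, and $A=\{f>c_0\}\cap B(z,\delta)$ has positive measure for every $\delta>0$.

Put $\xi_1=z/\|z\|$, and choose $a_1>\|z\|$ with $g(a_1\xi_1)\ne0$. Take $\delta$ and a compact neighbourhood $U$ of $(\xi_1,a_1)$ so small that, for all $(\xi,a)\in U$:

- $\langle x,\xi\rangle-a\le-\delta$ for $x\in B(z,\delta)$;
- the hyperplane $\langle x,\xi\rangle=a$ meets the ray $\mathbb R_+\xi_1$ at a point where $g\ne0$.

Let $F$ be continuous, with $0\le F\le\mathbf 1_U$ and $F(\xi_1,a_1)=1$. By the second property, $KF$ is positive on $U$, hence bounded below there. Set $U_t=\{(R_t+a)\xi:(\xi,a)\in U\}$. By Proposition 9, $\mathbb P_\theta(\widehat\theta_{t+1}\in U_{t+1})\ge cR_t^{-3}$ for $\theta\in U_t$ and large $t$. By Lemma 7, $\mathbb P(\widehat\theta_{t_1}\in U_{t_1})>0$ for a large fixed $t_1$. Hence
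$$\mathbb P(H_T)\ge e^{-CT}\mathcal P_T,\qquad H_T=\{\widehat\theta_t\in U_t\text{ for }t_1\le t\le T\}.\tag{11}$$
By (6) and the first property, on $H_T$,
$$N_t\,q(x,\widehat\theta_t)\le e^{-\delta R_t}\qquad(x\in B(z,\delta),\ t_1\le t\le T).\tag{12}$$
Summing over $t$, we get $G_T\le T/(\log T)^3$ on $A$ for large $T$.

**Spoiling the output.** Both $H_T$ and $G_T$ are determined before the last sample is drawn. Let $k=\lceil T/(\log T)^2\rceil=o(N_T)$, and consider two configurations of the first $k$ particles of that sample.

If they all fall in $A$, they add at least $c_0\log T$ to (2). If they all fall within distance $1$ of $\widehat\theta_T$, where $G_T\ge cN_T$, they add $o(1)$. On $H_T$, each configuration has conditional probability at least $T^{-Ck}=e^{-o(T)}$.

Condition on all the other particles, and let $W$ be their contribution to (2) minus $\Pi(\psi)$. If $W\ge-2\varepsilon$, the first configuration gives $\Delta^{\rm c}_T>\varepsilon$. Otherwise the second gives $\Delta^{\rm c}_T<-\varepsilon$. So $\mathbb P(|\Delta^{\rm c}_T|>\varepsilon)\ge e^{-o(T)}\mathbb P(H_T)$, and (11) concludes. ∎

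### 5.3 Proof of Theorem 3

Put $\alpha=1/(\nu+d-1)$. On the support of $\pi$, we have $q(x,\theta)\sim c_1\|\theta\|^{-1-1/\alpha}$ uniformly as $\|\theta\|\to\infty$. Identity (4) and Lemma 7 hold with the same proofs.

Lemmas 11 and 12 also remain true. Indeed, the Student density is bounded and analytic in a complex strip around $\mathbb R^d$, so the derivatives of order $k$ of $G_T$ are at most $\Omega_TC^{k+1}k!$. In the proof of Lemma 11, we then use Taylor polynomials of degree $O(\log\Omega_T)$ on finitely many small balls covering the support.

**Lower bound.** Let $U_t=\{C_1N_t^\alpha\le\|\theta\|\le2C_1N_t^\alpha\}$, with $C_1$ a large constant. For $\theta\in U_t$, we have $n=uN_t^{-\alpha}(1+o(1))$ on the support, where $u=u(\theta)$ lies between $c_1(2C_1)^{-1-1/\alpha}$ and $c_1C_1^{-1-1/\alpha}$.

If $C_1$ is large, then $2C_1u<\max\|g\|$. Since $g$ is Lipschitz, the set where $\frac54C_1u<\|g\|<\frac74C_1u$ then has measure bounded below. With probability at least $cN_t^{-\alpha}$, exactly one particle falls in the support and it falls in this set. In that case $\widehat\theta_{t+1}\in U_{t+1}$ for large $t$.

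With Lemma 7, the event $H_T$ defined as in (11) has probability at least $e^{-CT}\prod_{t\le T}N_t^{-\alpha}$. On this event, $G_T\le C\sum_{t\le T}N_t^{-\alpha}\le T/(\log T)^3$ on the support. The last step of Paragraph 5.2 applies unchanged.

**Upper bound.** Fix $0<\alpha'<\alpha$ and a small $\eta>0$, and put $2\delta=1-\alpha'/\alpha$. We only consider times in $[\eta T,T]$, where $N_t\asymp N_T$. Call $t$ *high* if $\|\widehat\theta_t\|>N_T^{\alpha'}$. Call it *exceptional* if
$$1\le\|\widehat\theta_{t-1}\|\le N_T^{\alpha'}\quad\text{and}\quad\|\widehat\theta_t\|>\max\big(3\lambda,\ N_T^{-\delta}\|\widehat\theta_{t-1}\|\big).$$
Given the past, a time is high with probability at most $\lambda N_T^{-\alpha'}$, by (4). For $1\le\|\theta\|\le N_T^{\alpha'}$ we have $\|Y\|\le C\|\theta\|N_T^{-2\delta}$. So, by the Chernoff bound, a time is exceptional with conditional probability at most $\exp(-cN_T^\delta)$. We distinguish three cases.

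1. There are more than $T/\log T$ exceptional times. This has probability at most $2^T\exp(-cN_T^\delta T/\log T)$.
2. There are more than $T/\log T$ visits to $\mathscr B$. Then $G_T\ge cT^{3/2}$ on the support. By Lemma 12, this happens together with $|\Delta_T^{\rm c}|>\varepsilon$ with probability at most $Ce^{-cT^{3/2}}$.
3. Neither holds. Let $j_0=\lceil\alpha'/\delta\rceil$. If $t\le T-j_0$ is not high, then $[t,t+j_0]$ contains an exceptional time or a visit to $\mathscr B$, since otherwise the norm would shrink by a factor $N_T^{-\delta}$ at each step and end below $1$. So at least $(1-2\eta)T$ times are high. This has probability at most $2^T(\lambda N_T^{-\alpha'})^{(1-2\eta)T}$.

The first two probabilities are negligible at the speed $T\log T$. Letting $\eta\to0$ and $\alpha'\to\alpha$ completes the proof. ∎

## 6 Proofs of the comparison

We return to Gaussian proposals. The point $z$, the set $A$ and the events $H_s$ are those of Paragraph 5.2.

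### 6.1 The modified AMIS: proof of Theorem 4(c)

Let $w^*=f/q(\cdot,\theta^*)$, which is the auxiliary weighting of Marin et al. (2012), and let $D_T=G_T/\Omega_T$. Take $s=\lfloor\sqrt T\rfloor$. On the event $E_s$ of Lemma 6, for large $T$,
$$\|D_T-q(\cdot,\theta^*)\|_\infty\le CT^{-1/8},\qquad D_T\ge\tfrac12\inf_{\theta\in\mathscr B}q(\cdot,\theta).$$
Where $q(x,\theta^*)\ge T^{-1/16}$, these bounds and (3) give $|f/D_T-w^*|\le CT^{-1/16}$. Elsewhere $\|x\|^2\ge c\log T$, and both $|f|/D_T$ and $|w^*|$ are at most $CT^{-c}$ by (3). So, on $E_s$, the function $w$ of Lemma 11 satisfies $\|\Omega_Tw-w^*\|_\infty\le T^{-2\delta}$ for some fixed $\delta>0$.

Apply Hoeffding's inequality to $M(\Omega_Tw-w^*)$ for each $w\in\mathcal W_T$ with this property. We find that, outside an event of probability at most $Ce^{-T^c}$,
$$|\Omega_T\Delta^{\rm c}_T-M(w^*)|\le T^{-\delta}\sqrt{\Omega_T}+2.$$
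The left side is always at most $C\Omega_T^2$, because $G_T\ge q(\cdot,\widehat\theta_1)$. Its $L^2$ norm is therefore $o(\sqrt{\Omega_T})$. Finally, $w^*$ is bounded and $\widehat\theta_t\to\theta^*$ almost surely by Lemma 6, so
$$\mathbb EM(w^*)^2=\sum_{t\le T}N_t\,\mathbb E\operatorname{Var}_{Q(\widehat\theta_t)}(w^*)=(\sigma^2+o(1))\,\Omega_T.\qquad∎$$

The martingale central limit theorem, applied to $M(w^*)$, also gives $\sqrt{\Omega_T}\,\Delta^{\rm c}_T\Rightarrow\mathcal N(0,\sigma^2)$. The same holds for $\Delta_T^{\rm a}$, as in Delyon and Portier (2018), because almost surely only finitely many $\widehat\theta_t$ lie outside $\mathscr B$.

### 6.2 The naive recycling: proof of Theorem 4(a)

**Upper bound.** Take $s=\lceil(\log T)^3\rceil$, so that $E_s$ fails with probability $o(1/\Omega_T)$. Write $\Omega_T\Delta_T^{\rm a}$ as a sum of centred terms, one for each particle. The terms of the first $s$ samples have total $L^1$ norm at most $C\Omega_s$. Their sum thus exceeds $\varepsilon\Omega_T/2$ in absolute value with probability at most $C\Omega_s/\Omega_T=\Omega_T^{-1+o(1)}$.

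On $E_s$, the later terms are unchanged when multiplied by $\mathbf 1\{\widehat\theta_t\in\mathscr B\}$. They are then bounded martingale differences, and their sum exceeds $\varepsilon\Omega_T/2$ in absolute value with probability at most $2e^{-c\Omega_T}$.

**Reaching a distant parameter early.** Now take $s=\lceil\sqrt{\log T}\rceil$. By (11), $\mathbb P(H_s)\ge T^{-o(1)}$. We claim that if $t\in\{s,s+1\}$, $\|\theta\|\le4R_s$ and $0\le r\le\|Y(z)\|$, then
$$\mathbb P_\theta\Big(\big|\|\widehat\theta_{t+1}\|-r\big|\le2\lambda+1\Big)\ge s^{-C}.$$
Indeed, $\|Y\|=r$ at some point of the segment $[0,z]$. In a fixed neighbourhood of this segment, $Y$ is $s^C$-Lipschitz and $q(\cdot,\theta)\ge s^{-C}$. So $\big|\|Y(X_1^t)\|-r\big|\le1$ with probability at least $s^{-C}$. By (4), the other particles independently contribute at most $2\lambda$ in norm with probability at least $1/2$.

Fix $u>0$. On $H_s$, (12) gives $\|Y(z)\|\ge ce^{\delta R_s}\ge3R_s$, so we may apply the claim at time $s$ with $r=3R_s$. When $\|\theta\|=3R_s+O(1)$, we have $\|Y(z)\|=N_s^{8+o(1)}$. We may thus apply it again at time $s+1$, with $r=\sqrt{2(1+u)\log\Omega_T}\le Cs$. Hence, with probability at least $T^{-o(1)}$,
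$$\|\widehat\theta_{s+2}\|=\sqrt{2(1+u)\log\Omega_T}+O(1)\qquad\text{and}\qquad\max_{t\le s+1}\|\widehat\theta_t\|\le4R_s.$$
For $t<t_1$, the last bound holds because (3) bounds each $\widehat\theta_t$ by a constant.

**One large weight.** On this event, $q(\cdot,\widehat\theta_{s+2})=\Omega_T^{-1-u+o(1)}$ on $A$. So $X_1^{s+2}$ falls in $A$ with conditional probability $\Omega_T^{-1-u+o(1)}$, and it then adds $\Omega_T^{u+o(1)}$ to the output. By (3), the earlier samples contribute at most $s^C/\Omega_T$. The absolute contribution of all remaining particles has conditional expectation at most $\int|f|$. By Markov's inequality,
$$\mathbb P\big(\Delta_T^{\rm a}\ge\Omega_T^{u+o(1)}\big)\ge\Omega_T^{-1-u+o(1)}.$$
Taking $u$ small gives the lower bound on the failure probability. Taking $u>1/(p-1)$ gives $\mathbb E|\Delta^{\rm a}_T|^p\to\infty$. ∎

### 6.3 The original AMIS: proof of Theorem 4(b)

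In scheme (b), a particle keeps its weight as long as no proposal comes near it. A few particles can therefore hold the parameter away from the target until time $T$.

**The event.** Put $\zeta=g(z)/G_1(z)$ and $r=\|\zeta\|$, so that $r\to\infty$ as $\|\widehat\theta_1\|\to\infty$. Shrink $A$ around $z$ so that $\|g/G_1-\zeta\|\le r/4$ and $G_1\ge\|g(z)\|/(2r)$ on $A$. Let $\bar k=\lceil\sqrt{\log(T+1)}\rceil$ and
$$k_t=\big\lceil\sqrt{\log(t+1)}\big\rceil\ \text{ for }0\le t<\bar k^2,\qquad k_t=\bar k\ \text{ for }\bar k^2\le t\le T.$$
For large $T$ we have $0\le k_t-k_{t-1}\le N_t$. Consider the event that, for each $t\le T$, the first $k_t-k_{t-1}$ particles of sample $t$ fall in $A$ and the others fall within $\|\widehat\theta_t\|/2$ of $\widehat\theta_t$. We call the former particles *forced*.

**The parameter stays away.** We show by induction that, if $\|\widehat\theta_1\|$ is large enough, then on this event
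$$G_t\le2G_1\text{ on }A\qquad\text{and}\qquad rk_t/4\le\|\widehat\theta_{t+1}\|\le2rk_t\qquad(1\le t\le T).\tag{13}$$
Assume (13) at all times before $t$. Then $\|\widehat\theta_j\|^2\ge r^2(\log j)/16$ for $2\le j\le t$. So, on $A$ and for large $r$,
$$G_t-G_1\le\sum_{j\ge2}N_j\,j^{-r^2/128}\le\frac{\|g(z)\|}{2r}\le G_1.$$
Each of the $k_t$ forced particles thus adds to $\widehat\theta_{t+1}$ a vector of norm at most $5r/4$, whose component along $\zeta$ is at least $3r/8$.

Any other particle $x$ of sample $j$ satisfies $\|x-\widehat\theta_j\|\le\|\widehat\theta_j\|/2\le\|x\|$. Since $\kappa>1/2$,
$$\frac{|f(x)|+\|g(x)\|}{G_t(x)}\le\frac C{N_j}\,e^{-c\|\widehat\theta_j\|^2},$$
with constants independent of $\widehat\theta_1$. When $\|\widehat\theta_1\|$ is large, these terms sum to at most $1$. This proves (13). It also shows that $\widehat\Pi^{\rm AMIS}_T(\psi)\ge c_0\bar k/(2N_1)-1$, which tends to infinity.

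**Probability of the event.** Particles are forced only at times $t\le\bar k^2$, when $\|\widehat\theta_t\|\le C\sqrt{\log\bar k}$ by (13). Each therefore falls in $A$ with conditional probability at least $\bar k^{-C}$. The condition on the other particles of sample $t$ fails with conditional probability at most $CN_te^{-\|\widehat\theta_t\|^2/16}$. For $t\ge2$ this is at most $CN_tt^{-r^2/256}$, and these bounds, with the one for $t=1$, sum to less than $1/2$ when $\|\widehat\theta_1\|$ is large. The event thus has probability at least $\frac12\bar k^{-C\bar k}$, as claimed. ∎

### 6.4 Normalised weights: proof of Proposition 5

Write $X_i^t=\mu_t+\Sigma_t^{1/2}Z_i^t$, with independent standard Gaussian vectors $Z_i^t$. Let $u_t=C\sqrt{\log t}$. If $C$ is large, then with probability at least $1/2$ we have $\|Z_i^t\|\le u_t$ for all $t\ge2$ and all $i$.

If the particles drawn before time $t$ lie in $B(z,r)$, then $\|\mu_t-z\|\le r$ and $\Sigma_t\preceq r^2I$. On the above event, sample $t$ then lies in $B(z,(1+u_t)r)$.

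Choose $\delta$ such that $\psi-\Pi(\psi)$ has constant sign and absolute value above $\varepsilon$ on $B(z,\delta)$. The scheme fails if, in addition, the first sample lies in the ball around $z$ of radius $\delta/\prod_{t=2}^T(1+u_t)$. This independent event has probability at least $c\prod_{t=2}^T(1+u_t)^{-dN_1}$, which gives the stated bound. ∎

## 7 Conclusion and discussion

The modified AMIS matches the oracle in mean squared error, but its failure probability is set by the number of iterations. Both of its ingredients are needed. The final recycling repairs the very large weights that an early excursion leaves in scheme (a). Learning from the last sample makes an excursion depend on a new rare event at every iteration, whereas about $\sqrt{\log T}$ misplaced particles are enough in scheme (b). This gives a precise form to the suggestion of Marin et al. (2012) that errors persist in the original learning process.

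The results are asymptotic. The probability of the initial accident is a constant hidden in the error terms, and it may be extremely small. We therefore do not claim that this mechanism accounts for any particular simulation.

We have treated location families only. We have not identified the term of order $T$ in Theorem 2, which should depend on how the half-spaces explored from the shell cover the support of $\pi\psi$. For normalised weights, Proposition 5 is only a lower bound, and the exact speed remains open.

## Appendix – Exponential inequalities

**Theorem 13.**

*(i) (Chernoff bound.) Let $Z_i$ be independent variables with values in $[0,b]$ and $\sum_i\mathbb EZ_i\le\lambda$. For $u\ge\lambda$,*
$$\mathbb P\Big(\sum_iZ_i\ge u\Big)\le(e\lambda/u)^{u/b}.$$

*(ii) (Hoeffding, 1963; Azuma, 1967.) Let $M$ be a sum of $k$ martingale differences, each at most $b$ in absolute value. For $u>0$,*
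$$\mathbb P(|M|\ge u)\le2\exp\{-u^2/(2kb^2)\}.$$

*(iii) (Freedman, 1975.) In the setting of (ii), let $\langle M\rangle$ be the sum of the conditional variances. For $u,v>0$,*
$$\mathbb P\big(|M|\ge u,\ \langle M\rangle\le v\big)\le2\exp\{-u^2/(2v+2bu)\}.$$
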